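\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks]{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,numberwithin=section]{lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Proj}{Proj}

\title{Sharp Limits of Low-Rank Rounding in Primal-Dual Splitting\\ for Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies what stepsize adaptation can achieve for Primal-Dual Hybrid Gradient (PDHG) on semidefinite programs (SDPs) when each projection keeps only $r$ eigenpairs. There are two main results. (1) We prove lower bounds for every stepsize rule started from zero. For each $r$ and $N$, there are normalized feasibility problems with a unique solution, of rank one, on which the first $N$ iterates have infeasibility $\Omega(1/\sqrt r)$, and others on which all averages of these iterates have infeasibility $\Omega(1/\sqrt{rN})$. For $r\le N$, a shifted rounding attains both orders. (2) We find an exact stepsize threshold. Given a nonzero solution $X^*$ and a nonzero optimal dual slack $S^*$, it is the least $\alpha$ for which the $r$ smallest eigenvalues of $X^*+\alpha S^*$ sum to at least $\tr X^*$. If the stepsizes meet the usual conditions for adaptive PDHG and their limit exceeds the threshold, the primal iterates converge to a solution from every start. Below the threshold, some SDP with the same optimal pair has a non-optimal fixed point.
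\end{abstract}

\section{Introduction}

Large semidefinite programs are often solved by first-order splitting methods. Among them, PDHG \cite{cp} needs no linear solves, and its main expense is one projection onto the positive semidefinite cone per iteration. Wang, Lan and Ye \cite{wly} proved that PDHG for SDP converges under a broad family of adaptive stepsizes, by combining the equivalence of PDHG and Douglas-Rachford splitting (DRS) \cite{ov} with the theory of non-stationary DRS \cite{ltd}. They also proposed a tuning-free stepsize rule.

The theorems of \cite{wly} assume an exact projection. Its experiments keep only the $r=\log n$ leading eigenpairs, and report that the tuning-free rule is robust to this rounding. Truncated projections also appear in \cite{souto}, where the rank is raised during the run, and as a baseline in \cite{liu}. Rounding must prevent convergence if every solution has rank above $r$. It is natural to hope that it is harmless otherwise, at least when the stepsizes are well chosen.

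Earlier results leave this question open. The analysis of approximate projections in \cite{rgn} needs summable errors, which a fixed rank does not ensure; see \cite{pw} for recent work on inexact PDHG. Garber and Kaplan \cite{gk} justify truncation in the extragradient method near a solution, under a complementarity condition. The low-rank augmented Lagrangian method of \cite{gls} has rate $\mathcal O(1/N)$ under a quadratic growth assumption, and conditional gradient methods have rate $\mathcal O(1/\sqrt N)$ without one \cite{yfc}. On the negative side, the classical lower bound for methods with sparse or low-rank updates \cite{jaggi} relies on a solution of full support. DRS can cycle under a sparsity constraint \cite{hln}, and low-rank factorizations of an SDP can have spurious critical points even when the solution has rank one \cite{ww}. To our knowledge, neither the best rate over all stepsize rules nor the exact range of safe stepsizes was known for rounded PDHG.

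We determine both, in a worst-case sense. We first show that, from the zero start, no stepsize rule can guarantee iterates with infeasibility below order $1/\sqrt r$ within a given number of steps, even on normalized problems whose only solution has rank one (Theorem~\ref{th:iter}). Without uniqueness, the stall can last forever. Averaging helps, but accuracy $\varepsilon$ then takes $\Omega(\varepsilon^{-2})$ eigenvectors in total, however the ranks are scheduled (Theorem~\ref{th:avg}). For $r\le N$, constant stepsizes and a small change to the rounding match both bounds (Theorem~\ref{th:upper}). Finally, we identify the threshold above which the primal convergence result of \cite{wly} extends to rank-$r$ rounding, and show that no smaller threshold depending only on $r$ and the optimal pair $(X^*,S^*)$ is valid (Theorem~\ref{th:threshold}). On maximum cut relaxations with $r\le n/2$, the stepsize that the tuning-free rule aims for is at most $r/\sqrt{n-r}$ times this threshold.

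\section{Algorithms and Lower Bounds}

\subsection{Notation}

Let $\mathbb S^n$ be the symmetric matrices with the trace inner product and the Frobenius norm $\norm{\cdot}$. For a linear map $\A\colon\mathbb S^n\to\mathbb R^m$ with operator norm $\norm\A$, and $b\ne0$, consider
\begin{equation}\label{sdp}
\min\ \ip CX\quad\text{s.t.}\quad \A(X)=b,\quad X\succeq0 .
\end{equation}
A \emph{KKT pair} is a feasible $X^*$ together with a vector $y^*$ whose slack $S^*=C+\A^T(y^*)$ satisfies $S^*\succeq0$ and $S^*X^*=0$. We call \eqref{sdp} a \emph{unit instance} if $C=0$, $\norm\A\le1$, its only feasible point has rank one and trace one, and some KKT pair has a slack of rank $n-1$.

For $Z\in\mathbb S^n$ with eigenvalues $\lambda_1(Z)\ge\dots\ge\lambda_n(Z)$ and orthonormal eigenvectors $z_i$, and for $1\le r<n$, the rounding used in \cite{wly} is
\[
\Proj^r(Z)=\sum_{i=1}^r\max\{\lambda_i(Z),0\}\,z_iz_i^T .
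\]
All our results hold however ties are broken. A matrix is \emph{supported} on a set of indices if its other rows and columns vanish.

\subsection{Rounded PDHG for SDP}

Algorithm~\ref{alg} is adaptive PDHG with rounding. Its plain version uses the rounding above. Its shifted version also lowers the retained eigenvalues by half of the first discarded one, if that one is positive. This change is inspired by the operators between hard and soft thresholding of Liu and Barber \cite{lb}.

\begin{algorithm}[H]
\begin{algorithmic}
\STATE \textbf{Input:} $X^0$, $y^0$, rank $r$
\FOR{$k=0,1,2,\dots$}
\STATE $Z^k\leftarrow X^k-\alpha_k\big(C+\A^T(y^k)\big)$
\STATE $\eta_k\leftarrow0$ (plain), or $\eta_k\leftarrow\frac12\max\{\lambda_{r+1}(Z^k),0\}$ (shifted)
\STATE $X^{k+1}\leftarrow\Proj^r(Z^k-\eta_kI)$
\STATE $y^{k+1}\leftarrow y^k+\beta_{k+1}\big(\A(X^{k+1}+\theta_{k+1}(X^{k+1}-X^k))-b\big)$
\ENDFOR
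\end{algorithmic}
\caption{Rank-$r$ Adaptive PDHG for SDP}\label{alg}
\end{algorithm}

The stepsizes are indexed as in the proof of \cite[Theorem~2.1]{wly}. The conditions of that theorem are
\begin{equation}\label{steps}
0<\alpha_{\min}\le\alpha_k\le\alpha_{\max},\quad
\sum_k|\alpha_{k+1}-\alpha_k|<\infty,\quad
\theta_k=\frac{\alpha_k}{\alpha_{k-1}},\quad
\alpha_k\beta_k=R<\frac1{\norm\A^2},
\end{equation}
with $R>0$. Our first two theorems need none of them. For $C=0$, a \emph{low-rank method} is any sequence with $X^0=0$ and
\begin{equation}\label{class}
X^{k+1}=\Proj^{r_k}\big(W^k-\A^T(u^k)-\eta_kI\big),\qquad
u^k\in\operatorname{span}\{b,\A(X^1),\dots,\A(X^k)\},
\end{equation}
where $\eta_k\ge0$ and $W^k$ is a nonnegative combination of $X^0,\dots,X^k$. All choices may be made with full knowledge of the instance. A \emph{rank-$r$ method} has $r_k=r$ for all $k$. Started from $(0,0)$, both versions of Algorithm~\ref{alg} are rank-$r$ methods for arbitrary $\alpha_k,\beta_k,\theta_k$. This covers the balancing, alignment, linesearch and tuning-free rules compared in \cite{wly}, as well as restarts from averages.

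\begin{restatable}{theorem}{ThIter}\label{th:iter}
There is an absolute integer constant $K$ with the following properties for all integers $r\ge1$ and $p\ge Kr$.
\begin{enumerate}
\item[(a)] For every $N\ge1$ there is a unit instance of order $1+p+(N-1)r$ on which every rank-$r$ method satisfies
\[
\norm{\A(X^k)-b}\ \ge\ \frac{\norm b}{\sqrt2}\ \ge\ \frac1{9\sqrt p}\qquad\text{for all }k\le N.
\]
\item[(b)] There is a strictly feasible instance of order $1+p$ on which this bound holds for all $k$, even if the $u^k$ are arbitrary vectors. It has $C=0$, $\norm\A\le1$ and a feasible point of rank one, and all its feasible points have trace at most one.
\end{enumerate}
\end{restatable}

With $p=Kr$, the bound has order $1/\sqrt r$. An average of iterates can have rank above $r$ and may do better. The next theorem limits the gain.

\begin{restatable}{theorem}{ThAvg}\label{th:avg}
For every integer $J\ge1$ there is a unit instance of order $2J+1$, with $\A\A^T=I$, that has the following property. If a low-rank method has $r_0+\dots+r_{N-1}\le J$, then every $X\succeq0$ in the span of $X^1,\dots,X^N$ satisfies
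\[
\norm{\A(X)-b}\ \ge\ \frac{\norm b}{\sqrt2}\ \ge\ \frac1{\sqrt{7J}} .
\]
\end{restatable}

For a rank-$r$ method, take $J=rN$. We now turn to upper bounds, which allow any $C$.

\begin{restatable}{theorem}{ThUpper}\label{th:upper}
Let $(X^*,y^*)$ be a KKT pair, and run Algorithm~\ref{alg} under \eqref{steps} with $\alpha_k\equiv\alpha$. Put $\bar X^N=\frac1N\sum_{k=1}^NX^k$. Let $\tau_N=\tr X^*$ for the shifted version and $\tau_N=\tr\bar X^N$ for the plain version, and set
\[
B_N^2=\norm{X^0-X^*}^2+\frac1R\norm{\alpha(y^0-y^*)-R(\A(X^0)-b)}^2+\frac{2N\tau_N\tr X^*}r .
\]
Then
\begin{gather*}
\min_{1\le k\le N}\norm{\A(X^k)-b}\le\frac{B_N}{\sqrt{RN}},\qquad
\norm{\A(\bar X^N)-b}\le\frac{2B_N}{\sqrt R\,N},\\
|\ip C{\bar X^N-X^*}|\le\frac{B_N^2}{2\alpha N}+\frac{2B_N\norm{y^*}}{\sqrt R\,N}.
\end{gather*}
If all feasible points have trace at most $\tau$, then $\limsup_N\tau_N\le\tau$ in both versions.
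\end{restatable}

The last term of $B_N^2$ is the cost of rounding, and it prevents the first and third bounds from tending to zero. A large enough primal stepsize removes this cost. Let $X^*,S^*\succeq0$ satisfy $S^*X^*=0$ and $X^*\ne0$, and let $x_i,s_i$ be their eigenvalues in a common eigenbasis. Define
\begin{equation}\label{alphastar}
\alpha_r^*=\max_{|\mathcal I|=r}\ \frac{\sum_{i\notin\mathcal I}x_i}{\sum_{i\in\mathcal I}s_i}\ \in(0,\infty],
\end{equation}
where $0/0=0$ and $c/0=\infty$ for $c>0$. Equivalently, $\alpha\ge\alpha_r^*$ if and only if the $r$ smallest eigenvalues of $X^*+\alpha S^*$ sum to at least $\tr X^*$. The threshold is finite exactly when $r\ge\dim\ker S^*$.

\begin{restatable}{theorem}{ThThreshold}\label{th:threshold}
Consider the plain version of Algorithm~\ref{alg}.
\begin{enumerate}
\item[(a)] Suppose that \eqref{steps} holds and that $\lim_k\alpha_k>\alpha_r^*$ for some KKT pair. Then $X^k$ converges to a solution of \eqref{sdp} from every starting point.
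\item[(b)] Let $X^*,S^*\succeq0$ be any nonzero matrices with $S^*X^*=0$, and let $0<\alpha<\alpha_r^*$. There is an SDP with $\A\A^T=I$, unique solution $X^*$ and optimal slack $S^*$, on which the iteration with $\alpha_k\equiv\alpha$ has a fixed point $(\tilde X,0)$, where $\tilde X\ne X^*$ is the feasible point of \emph{largest} cost. If moreover \eqref{steps} holds and $\alpha<R\alpha_r^*/2<\infty$, then $X^k\to\tilde X$ from every start in a neighborhood of $(\tilde X,0)$ in $\mathbb S^n\times\mathbb R^m$.
\end{enumerate}
\end{restatable}

The proofs are given in the Appendix.

\section{Hard Instances}\label{sec:inst}

The negative results use three families of problems.
\begin{enumerate}
\item \textbf{Trace chain (TC)}, for Theorem~\ref{th:iter}. Denote the diagonal blocks of $X$ by $\xi\in\mathbb R$, $H_0\in\mathbb S^p$ and $H_1,\dots,H_{N-1}\in\mathbb S^r$, and put $H_N=0$. Take $C=0$ and the constraints
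\[
\gamma(\xi+3\tr H_0)=\gamma,\qquad \tfrac12P_\V(H_0)=0,\qquad
\gamma(\tr H_{l-1}-2\tr H_l)=0\quad(1\le l\le N).
\]
Here $P_\V$ is the orthogonal projection onto a subspace $\V\subset\mathbb S^p$, written in an orthonormal basis of $\V$. We call the last $N$ constraints \emph{links}. The \emph{short version} has only the blocks $\xi$ and $H_0$, and no links.

\item \textbf{Weighted pairs (WP)}, for Theorem~\ref{th:avg}. Denote the diagonal entries of $X$ by $\xi,x_1^+,x_1^-,\dots,x_J^+,x_J^-$. Take $C=0$ and the constraints
\[
\gamma\Big(\xi+\sum_{j=1}^Jc_j(x_j^+-x_j^-)\Big)=\gamma,\qquad
\frac{x_j^++x_j^-}{\sqrt2}=0\quad(1\le j\le J).
\]

\item \textbf{Segment (SG)}, for Theorem~\ref{th:threshold}(b). Given an orthogonal projector $\Pi$ of rank $r$, put
\[
\ell=\frac{\tr X^*}r,\qquad a=\frac{\ip{X^*}{I-\Pi}}{\ip{S^*}\Pi},\qquad
\tilde X=\ell\,\Pi,\qquad C=-\frac\ell a(I-\Pi).
\]
The rows of $\A$ are an orthonormal basis of $(\tilde X-X^*)^\perp$, and $b=\A(X^*)$.
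\end{enumerate}

\subsection{Choice of parameters}

For TC, set $\gamma=1/(6\sqrt p)$ and take $\V$ from Lemma~\ref{lem:kashin}. Each matrix in $\V$ has at least $r$ nonnegative eigenvalues, which will keep $\xi$ out of the leading $r$ eigenpairs. At the same time, no positive semidefinite $H_0$ of rank $r$ comes close to satisfying the constraints when $\xi=0$.

For WP, set $c_j=1+\frac1{10j}$, $\Lambda=\sum_jc_j^2$ and $\gamma=(1+2\Lambda)^{-1/2}$.

For SG, let $\Pi$ project onto the eigenvectors indexed by a maximizer in \eqref{alphastar}. If $\alpha_r^*<\infty$, this gives $a=\alpha_r^*$, and $\Pi$ commutes with $X^*$. If $\alpha_r^*=\infty$, it gives $\ip{S^*}\Pi=0<\ip{X^*}{I-\Pi}$. We then tilt one basis vector of the range of $\Pi$ slightly toward the range of $S^*$. In both cases $\alpha<a<\infty$.

\subsection{Consequences and discussion}

\paragraph{Optimal rates.}
On a unit instance we may take $y^*=0$. From the zero start, with $R=1/2$ and $r\le N$, the shifted version has $B_N^2\le\frac32+2N/r\le4N/r$. Table~\ref{tab} compares the resulting guarantees with our lower bounds. In particular, a rank-$r$ method needs $r=\Omega(N)$ to keep the $\mathcal O(1/N)$ worst-case rate of exact PDHG.

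\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|}
\hline
Output & Every rank-$r$ method & Shifted Algorithm~\ref{alg}\\
\hline
Best iterate & $\ge1/(9\sqrt{Kr})$ & $\le3/\sqrt r$\\
\hline
Average of iterates & $\ge1/\sqrt{7rN}$ & $\le6/\sqrt{rN}$\\
\hline
\end{tabular}
\caption{Worst-case infeasibility over unit instances of all orders, after $N\ge r$ iterations.}\label{tab}
\end{table}

\paragraph{Accuracy floors of the plain version.}
Suppose that all feasible points have trace at most $\tau$. Under the assumptions of Theorem~\ref{th:upper},
\[
\inf_k\norm{\A(X^k)-b}\le\tau\sqrt{\frac2{Rr}},\qquad
\limsup_N|\ip C{\bar X^N-X^*}|\le\frac{\tau^2}{\alpha r}.
\]
Theorem~\ref{th:iter}(b) shows that the first bound has the right order in $r$. The second has the exact constant. To see this, use SG with $X^*=\tau e_1e_1^T$ and $S^*=s(I-e_1e_1^T)$. All feasible points have trace $\tau$, the threshold is $\alpha_r^*=\tau/(rs)$, and the fixed point has excess cost $\tau s=\tau^2/(\alpha_r^*r)$. Now choose $s$ so that $\alpha_r^*$ is just above $\alpha$. The stopping test of \cite{wly} measures differences of successive iterates, so it accepts this fixed point.

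\paragraph{The tuning-free stepsize.}
At a KKT pair, the rule of \cite{wly} leaves its stepsize unchanged exactly when it equals $\alpha_{\rm TF}=\norm{X^*}/\norm{\A^T(y^*)}$. Let $C\preceq0$ be nonzero, as in the usual maximum cut relaxation, where $-C$ is a graph Laplacian. Then $0\preceq S^*\preceq\A^T(y^*)$, so $\norm{S^*}\le\norm{\A^T(y^*)}$. Let $r\le n/2$. Either $\alpha_r^*=\infty$, or $S^*$ has at least $n-r$ positive eigenvalues. In the latter case, the $r$ smallest of them sum to at most $r\norm{S^*}/\sqrt{n-r}$. Using their indices in \eqref{alphastar}, and $\tr X^*\ge\norm{X^*}$, we obtain
\[
\alpha_r^*\ \ge\ \frac{\sqrt{n-r}}r\,\alpha_{\rm TF}.
\]
Thus $\alpha_{\rm TF}$ can exceed the threshold only if $r=\Omega(\sqrt n)$. This does not prove failure on any given graph. It shows that, for smaller $r$, convergence at this stepsize cannot be deduced from $(X^*,S^*)$ alone.

\paragraph{Feasibility problems.}
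If $C=0$, the slack can be scaled up at will, which makes a finite threshold as small as we like. Hence the plain version converges in $X^k$ under \eqref{steps} as soon as some optimal slack has nullity at most $r$. For sensor networks in the plane that are strongly localizable in the sense of \cite{sy}, $r=2$ is enough. For unit instances $r=1$ is enough, so the finite horizon in Theorem~\ref{th:iter}(a) cannot be removed.

\paragraph{Scope.}
Our instances are adversarial, and we make no claim about typical performance. Theorems~\ref{th:iter} and~\ref{th:avg} assume exact arithmetic and the form \eqref{class}, including $X^0=0$. SG need not be strictly feasible, and we prove that its fixed point attracts only when $\alpha<R\alpha_r^*/2<\infty$. We do not know whether the plain version attains the finite-$N$ upper bounds in Table~\ref{tab}.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:iter}}
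\ThIter*
\begin{proof}
Let $K$ be as in Lemma~\ref{lem:kashin}. We use TC for (a) and its short version for (b).

We first check the data. By the Cauchy-Schwarz and triangle inequalities,
\[
(\xi+3\tr H_0)^2\le(1+9p)\norm X^2,\qquad
\sum_l(\tr H_{l-1}-2\tr H_l)^2\le9\sum_l(\tr H_l)^2\le9p\norm X^2 .
\]
Hence $\norm\A^2\le\frac14+\gamma^2(1+18p)<1$. The range of $\A^T$ consists of the matrices
\begin{equation}\label{G}
G=\diag\big(t,\ (3t+v_1)I+M,\ (v_2-2v_1)I,\ \dots,\ (v_N-2v_{N-1})I\big),\qquad M\in\V,
\end{equation}
where $t$ is $\gamma$ times the multiplier of the first constraint and $v_l$ is $\gamma$ times the multiplier of link $l$. The links force $\tr H_{N-1}=\dots=\tr H_0=0$, so $e_1e_1^T$ is the only feasible point. The choice $t=0$, $M=0$, $v_l=3^l$ gives a slack of rank $n-1$. Thus TC is a unit instance. In the short version, $e_1e_1^T$ is feasible, and so is $\diag(\frac12,\frac1{6p}I)\succ0$, because the matrices in $\V$ have trace zero. The first constraint gives $\tr X\le1$.

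Let $G'$ be $G$ without its first row and column. We claim that
\begin{equation}\label{dominate}
t>0\ \text{ and }\ v_N=0\quad\Longrightarrow\quad\lambda_r(G')>t .
\end{equation}
If $v_{l+1}-2v_l>t$ for some $l$, the block $H_l$ supplies $r$ eigenvalues above $t$. Otherwise $v_l\ge(v_{l+1}-t)/2$ for all $l<N$, and backward induction from $v_N=0$ gives $v_1\ge-t$. Since $M$ has $r$ nonnegative eigenvalues, the block $H_0$ then supplies $r$ eigenvalues that are at least $2t$. This proves \eqref{dominate}.

Next we show by induction that, for $k\le N$, the iterate $X^k$ is supported on the indices of $H_0,\dots,H_{k-1}$. This holds for $X^0=0$. Suppose that it holds up to some $k<N$. The vectors $b,\A(X^1),\dots,\A(X^k)$ vanish on the links $l>k$. So $G=-\A^T(u^k)$ has $v_l=0$ for $l>k$, and in particular $v_N=0$. Consider $Z=W^k+G-\eta_kI$.
\begin{itemize}
\item On the blocks $H_l$ with $l>k$, it has the direct summand $-\eta_kI\preceq0$.
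\item On the index of $\xi$, it has the direct summand $t-\eta_k$. If $t\le0$, this is nonpositive. If $t>0$, then \eqref{dominate} and $W^k\succeq0$ show that the rest of $Z$ has $r$ eigenvalues above $t-\eta_k$.
\end{itemize}
Applying Lemma~\ref{lem:support} to each summand completes the induction. In the short version, \eqref{G} holds with $N=1$ and $v_1=0$ for every multiplier. So the argument for $\xi$ applies for all $k$ and arbitrary $u^k$.

Each iterate in question therefore has $\xi=0$, and its block $H_0$ is positive semidefinite of rank at most $r$. Put $\sigma=\tr H_0$. Lemma~\ref{lem:kashin}(ii) and $p\ge16r$ give
\[
\norm{\A(X^k)-b}^2\ \ge\ \gamma^2(3\sigma-1)^2+\frac{\sigma^2}{64r}
\ \ge\ \gamma^2\big((3\sigma-1)^2+(3\sigma)^2\big)\ \ge\ \frac{\gamma^2}2 .
\]
Since $\norm b=\gamma$ and $6\sqrt2<9$, the theorem follows.
\end{proof}

\begin{lemma}\label{lem:support}
Let $Z=\diag(Z_1,Z_2)$. If $Z_2\preceq0$, or if $Z_1$ has $r$ eigenvalues above $\lambda_1(Z_2)$, then $\Proj^r(Z)$ is supported on the first block.
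\end{lemma}
\begin{proof}
An eigenvalue that contributes to $\Proj^r(Z)$ is positive and at least $\lambda_r(Z)$. In either case it is not an eigenvalue of $Z_2$, so its eigenvectors vanish on the second block.
\end{proof}

The next lemma is a form of Kashin's splitting for the nuclear norm; compare \cite{stj}.

\begin{lemma}\label{lem:kashin}
There is an absolute integer $K\ge16$ such that, for $p\ge Kr$, some subspace $\V$ of the trace-zero matrices in $\mathbb S^p$ has the following properties.
\begin{enumerate}
\item[(i)] Every $M\in\V$ has at least $r$ nonnegative eigenvalues.
\item[(ii)] Every $H\succeq0$ of rank at most $r$ satisfies $\norm{P_\V(H)}\ge\tr H/(4\sqrt r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use standard Gaussian estimates \cite{gordon,ds}. Let $\Gamma$ be a $q\times d$ matrix with independent standard normal entries. Let $\Omega$ be a compact subset of the unit sphere, with Gaussian width $\omega=\mathbb E\max_{x\in\Omega}\ip gx$, where $g$ is standard normal. Then $\mathbb E\norm\Gamma_{\rm op}\le\sqrt q+\sqrt d$, and each of the inequalities
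\[
\min_{x\in\Omega}\norm{\Gamma x}\ge\sqrt{q-1}-\omega-2,\qquad
\norm\Gamma_{\rm op}\le\sqrt q+\sqrt d+2
\]
fails with probability at most $e^{-2}$.

Identify the trace-zero matrices with $\mathbb R^d$, where $d=p(p+1)/2-1$. Let $\Omega$ consist of those with $\norm M=1$ and nuclear norm $\norm M_*\le3\sqrt r$. Projecting a $p\times p$ Gaussian matrix onto this space gives a standard normal vector. Duality of the nuclear and operator norms thus gives $\omega\le3\sqrt r\cdot2\sqrt p\le6p/\sqrt K$.

Let $q\in\{\lfloor d/2\rfloor,\lceil d/2\rceil\}$. The row space $\mathcal U$ of $\Gamma$ is a uniformly random subspace of dimension $q$. With probability at least $1-2e^{-2}>\frac12$,
\[
\norm{P_{\mathcal U}(M)}\ \ge\ \frac{\norm{\Gamma M}}{\norm\Gamma_{\rm op}}
\ \ge\ \frac{\sqrt{q-1}-6p/\sqrt K-2}{\sqrt q+\sqrt d+2}\qquad\text{for all }M\in\Omega .
\]
As $K\to\infty$, the last fraction tends to $1/(1+\sqrt2)$ uniformly in $p\ge K$. Fix $K\ge16$ so that it is at least $\frac13$. The orthogonal complement of a uniformly random subspace is also uniformly random. By a union bound, there is a $\V$ such that every $M\in\Omega$ has projections of norm at least $\frac13$ onto both $\V$ and $\V^\perp$.

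If a unit-norm $M\in\V$ had fewer than $r$ nonnegative eigenvalues, its positive part $M_+$ would satisfy $\norm M_*=2\tr M_+\le2\sqrt r$. Then $M\in\Omega$, although its projection onto $\V^\perp$ is zero. This proves (i).

For (ii), let $H\ne0$ and $M=H-(\tr H)I/p$. Then $\norm M_*\le2\tr H$ and
\[
\norm M^2\ge(\tr H)^2\Big(\frac1r-\frac1p\Big)\ge\frac{15(\tr H)^2}{16r}.
\]
Hence $M/\norm M\in\Omega$, and $\norm{P_\V(H)}=\norm{P_\V(M)}\ge\norm M/3\ge\tr H/(4\sqrt r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:avg}}
\ThAvg*
\begin{proof}
We use WP. Its constraint matrices are orthonormal by the choice of $\gamma$. The pair constraints force $x_j^\pm=0$, so $e_1e_1^T$ is the only feasible point. The sum of the matrices of the pair constraints is a slack of rank $2J$. Thus WP is a unit instance.

Put $J_k=r_0+\dots+r_{k-1}$. We show by induction that $X^k$ is supported on the first $J_k$ pairs for $k\le N$. Suppose that this holds up to some $k<N$. Then $u^k$ vanishes on the pair constraints $j>J_k$. So the argument of $\Proj^{r_k}$ in \eqref{class} is the direct sum of a block on the first $J_k$ pairs and a diagonal matrix. For some $t\in\mathbb R$, the latter has the entry $t-\eta_k$ at $\xi$ and the entries $\pm c_jt-\eta_k$ at each pair $j>J_k$.

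If $t=0$, all these entries are nonpositive. If $t\ne0$, the pairs $J_k<j\le J_{k+1}$ supply the $r_k$ eigenvalues $c_j|t|-\eta_k$. Since $c_1>\dots>c_J>1$, these exceed all diagonal entries outside the first $J_{k+1}$ pairs. In both cases Lemma~\ref{lem:support} completes the induction.

Hence every $X\succeq0$ in the span of the iterates has $\xi=0$. Put $h=\sum_jc_j(x_j^+-x_j^-)$. As $x_j^\pm\ge0$, we have $h^2\le\Lambda\sum_j(x_j^++x_j^-)^2$. Therefore
\[
\norm{\A(X)-b}^2\ge\gamma^2(1-h)^2+\frac{h^2}{2\Lambda}
\ge\gamma^2\big((1-h)^2+h^2\big)\ge\frac{\gamma^2}2=\frac1{2+4\Lambda}.
\]
It remains to note that $\norm b=\gamma$ and $\Lambda\le1.21J$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

From now on, write
\[
\rho^k=\A(X^k)-b,\qquad w^k=y^k-\beta_k\rho^k,\qquad F^k=Z^k-X^{k+1}.
\]
Under \eqref{steps}, the operator $Q=I-R\A^T\A$ satisfies $0\prec Q\preceq I$. Let $\ip XY_Q=\ip X{Q(Y)}$, with norm $\norm\cdot_Q$. The energy with center $(\hat X,\hat y)$ is
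\[
E_\alpha(X,w)=\frac1{2\alpha}\norm{X-\hat X}_Q^2+\frac\alpha{2R}\norm{w-\hat y}^2 .
\]

\ThUpper*
\begin{proof}
We bound the rounding term in Lemma~\ref{lem:energy}, with center $(X^*,y^*)$. Let $\mu=\lambda_{r+1}(Z^k)$. If $\mu\le0$, the projection is exact and $\ip{F^k}{X^*-X^{k+1}}\le0$. If $\mu>0$, then $F^k\preceq\mu I$ in both versions. In the plain version, $F^kX^{k+1}=0$ and $\tr X^{k+1}\ge r\mu$, so
\[
\ip{F^k}{X^*-X^{k+1}}\le\mu\tr X^*\le\frac{\tr X^{k+1}\,\tr X^*}r .
\]
In the shifted version, $F^kX^{k+1}=\frac\mu2X^{k+1}$ and $\tr X^{k+1}\ge r\mu/2$, so
\[
\ip{F^k}{X^*-X^{k+1}}\le\mu\tr X^*-\frac{r\mu^2}4\le\frac{(\tr X^*)^2}r .
\]
Multiplying the inequality of Lemma~\ref{lem:energy} by $2\alpha$ and summing gives
\[
\frac{\alpha^2}R\norm{w^N-y^*}^2+R\sum_{k=1}^N\norm{\rho^k}^2+2\alpha N\ip{S^*}{\bar X^N}\le B_N^2 .
\]
All three terms on the left are nonnegative, and the middle one yields the first bound. Both $w^0$ and $w^N$ lie within $\sqrt RB_N/\alpha$ of $y^*$, and $w^N-w^0=\frac{RN}\alpha(\A(\bar X^N)-b)$. This yields the second bound. The third follows from
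\[
\ip C{\bar X^N-X^*}=\ip{S^*}{\bar X^N}-\ip{y^*}{\A(\bar X^N)-b}.
\]

The last assertion needs proof only for the plain version. The feasible set is bounded, so $\ker\A$ contains no nonzero $X\succeq0$. By compactness, there is a $c$ with $\tr X\le c\norm{\A(X)}$ for all $X\succeq0$. Put $\delta_N=\norm{\A(\bar X^N)-b}$. Then $\tau_N\le c(\norm b+\delta_N)$, and the second bound gives $\delta_N^2=\mathcal O((1+\delta_N)/N)$. Hence $\delta_N\to0$. So $\bar X^N$ is bounded and its cluster points are feasible, which gives $\limsup_N\tau_N\le\tau$.
\end{proof}

The following is the usual energy estimate for PDHG \cite{cp}, with the term from the projection left unbounded.

\begin{lemma}\label{lem:energy}
Assume \eqref{steps}. Let $\A(\hat X)=b$, let $\hat y$ be arbitrary, and put $\hat S=C+\A^T(\hat y)$. Then
\[
E_{\alpha_k}(X^{k+1},w^{k+1})+\frac{R\norm{\rho^{k+1}}^2}{2\alpha_k}+\ip{\hat S}{X^{k+1}-\hat X}
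\le E_{\alpha_k}(X^k,w^k)+\frac{\ip{F^k}{\hat X-X^{k+1}}}{\alpha_k}.
\]
\end{lemma}
\begin{proof}
Since $\beta_{k+1}\theta_{k+1}=\beta_k$, the dual update reads
\[
w^{k+1}=y^k+\beta_k\A(X^{k+1}-X^k)=w^k+\beta_k\rho^{k+1}.
\]
Eliminating $y^k$ from the definition of $F^k$ gives $Q(X^{k+1}-X^k)=-\alpha_k(C+\A^T(w^{k+1}))-F^k$. Using $\rho^{k+1}=\A(X^{k+1}-\hat X)$, we get
\[
\frac{\ip{X^{k+1}-X^k}{X^{k+1}-\hat X}_Q}{\alpha_k}+\frac{\ip{w^{k+1}-w^k}{w^{k+1}-\hat y}}{\beta_k}
=\Big\langle\hat S+\frac{F^k}{\alpha_k},\ \hat X-X^{k+1}\Big\rangle .
\]
Apply $2\ip{f-g}{f-h}=\norm{f-h}^2-\norm{g-h}^2+\norm{f-g}^2$ to both terms on the left. Then use $\beta_k=R/\alpha_k$ and drop $\norm{X^{k+1}-X^k}_Q^2\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:threshold}}
\ThThreshold*
\begin{proof}
(a) Take the center $(X^*,y^*)$, and put $\mathcal E_k=E_{\alpha_k}(X^k,w^k)$ and $\epsilon_k=|\alpha_{k+1}-\alpha_k|/\alpha_{\min}$. We treat the varying stepsize as in \cite{ltd}. Since $E_{\alpha_{k+1}}\le(1+\epsilon_k)E_{\alpha_k}$, Lemmas~\ref{lem:energy} and~\ref{lem:round} give
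\[
\frac{\mathcal E_{k+1}}{1+\epsilon_k}\le\mathcal E_k-\frac{R\norm{\rho^{k+1}}^2}{2\alpha_k}-\Big(1-\frac{\alpha_r^*}{\alpha_k}\Big)\ip{S^*}{X^{k+1}} .
\]
The $\epsilon_k$ are summable, and $1-\alpha_r^*/\alpha_k$ has a positive limit. So $\mathcal E_k/\prod_{i<k}(1+\epsilon_i)$ is eventually nonincreasing, $\mathcal E_k$ converges, and the two subtracted terms are summable. Hence $X^k$ is bounded, $\rho^k\to0$ and $\ip{S^*}{X^k}\to0$. Every cluster point $X'$ is therefore feasible with $S^*X'=0$, and so optimal.

It remains to show that there is only one cluster point. Since $r\ge\dim\ker S^*$, the pair $(X',S^*)$ has a finite threshold $a'$. Inequality \eqref{kyfan} below is jointly linear in $(X^*,a)$. So the solution $X_t=(1-t)X^*+tX'$, with $0<t<1$, has threshold at most $(1-t)\alpha_r^*+ta'$. This is below $\lim_k\alpha_k$ for small $t$, and then the energy with center $(X_t,y^*)$ converges too. Subtracting the two energies shows that $\ip{X^k}{X'-X^*}_Q$ converges. For two cluster points $X'$ and $X''$, it follows that $\ip{X^k}{X'-X''}_Q$ converges. Its limits along the two subsequences agree, so $\norm{X'-X''}_Q^2=0$.

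(b) We use SG. Put $D=\tilde X-X^*$. The definition of $a$ gives
\[
\ip CD=\frac\ell a\ip{X^*}{I-\Pi}=\ell\ip{S^*}\Pi=\ip{S^*}D>0 .
\]
Thus $S^*-C$ lies in $D^\perp$, the range of $\A^T$, and $S^*$ is an optimal slack. The solutions of $\A(X)=b$ are the matrices $X^*+tD$. If such a matrix is positive semidefinite, pairing it with $S^*$ gives $t\ge0$, and pairing it with $I-\Pi$ gives $t\le1$. So the feasible set is the segment from $X^*$ to $\tilde X$, along which the cost increases strictly. With $\kappa=\alpha/a<1$,
\[
\Proj^r(\tilde X-\alpha C)=\Proj^r\big(\ell\,\Pi+\ell\kappa(I-\Pi)\big)=\tilde X .
\]
As $\tilde X$ is feasible, $(\tilde X,0)$ is a fixed point.

Now assume \eqref{steps} and $\alpha<R\alpha_r^*/2<\infty$. Then $2\kappa<R$, and $\Pi$ commutes with $D$. Dividing $X^*,S^*,C,b$ and the iterates by $\ell$, we may assume $\ell=1$. Choose $\epsilon\in(0,1)$ with
\[
R':=\frac{2(\kappa+\epsilon)}{(1-\epsilon)^2}<R .
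\]
Take the center $(\Pi,0)$, so that $\hat S=C$. The map $\Proj^r$ is continuous at $\Pi+\kappa(I-\Pi)$, because of the eigenvalue gap. Hence there is a $\delta>0$ such that $E_\alpha(X^k,w^k)<\delta$ implies
\[
\norm{X^{k+1}-\Pi}_{\rm op}\le\epsilon,\qquad\norm{F^k}_{\rm op}\le\kappa+\epsilon .
\]
Suppose that $E_\alpha(X^k,w^k)<\delta$. Split $X^{k+1}$ into blocks $X_{ij}$ along the range and the kernel of $\Pi$. It has rank $r$ and $X_{11}\succeq(1-\epsilon)I$, so $X_{22}=X_{12}^TX_{11}^{-1}X_{12}$. Moreover, $\norm{\rho^{k+1}}$ is the distance from $X^{k+1}-\Pi$ to the line $\mathbb RD$, which consists of block diagonal matrices. Therefore
\[
\tr X_{22}\le\frac{\norm{X_{12}}^2}{1-\epsilon}\le\frac{\norm{\rho^{k+1}}^2}{2(1-\epsilon)} .
\]
Let $\Pi'$ project onto the range of $X^{k+1}$. Then $F^k\Pi'=0$, $F^k\preceq(\kappa+\epsilon)(I-\Pi')$ and $X^{k+1}\succeq(1-\epsilon)\Pi'$. Since $\Pi$ and $\Pi'$ have equal rank, $\ip{I-\Pi'}\Pi=\ip{\Pi'}{I-\Pi}$. It follows that
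\[
\ip{F^k}{\Pi-X^{k+1}}\le\frac{\kappa+\epsilon}{1-\epsilon}\tr X_{22},\qquad
-\alpha\ip C{X^{k+1}-\Pi}=\kappa\tr X_{22}.
\]
These two quantities sum to at most $\frac{R'}2\norm{\rho^{k+1}}^2$, so Lemma~\ref{lem:energy} gives
\[
E_\alpha(X^{k+1},w^{k+1})\le E_\alpha(X^k,w^k)-\frac{R-R'}{2\alpha}\norm{\rho^{k+1}}^2 .
\]
The condition $E_\alpha(X^0,w^0)<\delta$ defines a neighborhood of $(\Pi,0)$ in the variables $(X^0,y^0)$. From any start in it, the energy stays below $\delta$ and $\rho^k\to0$. Each cluster point of $X^k$ is then feasible, has rank at most $r$, and is within $\epsilon$ of $\Pi$ in operator norm. Interior points of the segment have rank above $r$, because $\ip{X^*}{I-\Pi}>0$. Also $\norm{X^*-\Pi}_{\rm op}\ge1$, because the range of $\Pi$ contains an eigenvector with $s_i>0$ and hence $x_i=0$. The only possible cluster point is $\Pi=\tilde X$.
\end{proof}

\begin{lemma}\label{lem:round}
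A number $a\ge0$ satisfies $a\ge\alpha_r^*$ if and only if
\begin{equation}\label{kyfan}
\ip{X^*}{I-\Pi}\le a\ip{S^*}\Pi\qquad\text{for every orthogonal projector $\Pi$ of rank $r$.}
\end{equation}
In that case, every $Z\in\mathbb S^n$ and $X=\Proj^r(Z)$ satisfy $\ip{Z-X}{X^*-X}\le a\ip{S^*}X$.
\end{lemma}
\begin{proof}
Condition \eqref{kyfan} says that $\ip{X^*+aS^*}\Pi\ge\tr X^*$ for all such $\Pi$. By Ky Fan's principle, the minimum of the left side is the sum of the $r$ smallest eigenvalues of $X^*+aS^*$. This proves the equivalence.

We always have $\ip{Z-X}X=0$. If $\lambda_{r+1}(Z)\le0$, then $Z-X\preceq0$ and the claim is clear. Otherwise, let $\mu=\lambda_{r+1}(Z)$ and let $\Pi$ project onto the range of $X$, which has dimension $r$. Then $Z-X\preceq\mu(I-\Pi)$ and $X\succeq\mu\Pi$. Hence
\[
\ip{Z-X}{X^*}\le\mu\ip{X^*}{I-\Pi}\le a\mu\ip{S^*}\Pi\le a\ip{S^*}X .\qedhere
\]
\end{proof}

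\end{document}
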